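\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill $\blacktriangle$}
\DeclareMathOperator{\LCS}{LCS}

\begin{document}

\title{The Cost of Error Correction in the Duplication-Loss Model of Genome Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes in the space of permutations of $n$ symbols that correct $t$
tandem-duplication-random-loss (TDRL) operations and $s$ deletions.
For every $t$ and every $s \geq n/\log^3 n$, the largest such code is shown to carry
$(n-s)\max\{\log n - \frac32 t,\, 0\} + O(n \log\log n)$ bits.
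This determines the zero-error capacity of the model in the presence of deletions,
even for a vanishing fraction of them.
The coefficient $3/2$ lies strictly between the sphere-packing value $1$ and the
Gilbert--Varshamov value $2$.
The lower bound also holds without deletions, and for $s \leq n/\log^3 n$ it is attained
with polynomial-time encoding and decoding.
For $s = 0$ we do not obtain a matching upper bound, but we show that the sphere-packing
rate is not achievable when $t \sim \tau \log n$ with $11/12 < \tau < 1$.
Bounded and mirror TDRL operations are treated as well.
\end{abstract}

\section{Introduction}

A tandem-duplication-random-loss (TDRL) operation copies a sequence of genes and then
discards one copy of each gene.
It is a standard model for the evolution of gene order in mitochondria, and it is also
the inverse of a riffle shuffle \cite{bayer, chaudhuri}.
With DNA-based data storage in mind, Kova\v{c}evi\'{c}, Brdar and Crnojevi\'{c} \cite{kbc}
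proposed to treat these operations as channel errors.
They counted the outcomes of one operation and derived a sphere-packing bound for codes
correcting it.
The present paper addresses the question behind that work: how much information can be
stored in the order of $n$ genes if it has to survive $t$ rearrangements?

The classical counting arguments place the required redundancy between roughly $tn$ and
$2tn$ bits.
Our main result (Theorem~\ref{thm:main}) closes this gap for codes that also tolerate the
complete loss of $s \geq n/\log^3 n$ genes.
For such codes, and for $\log\log n \ll t \leq \frac23 \log n$, each operation costs
$3/2 + o(1)$ bits per surviving gene.
If at most a fixed fraction $\delta < 1$ of the genes is lost, the rate therefore reaches
zero at $\frac23 \log n$ operations, whereas the Gilbert--Varshamov argument stops at
$\frac12 \log n$.
The codes we construct work equally well when no genes are lost.
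In that case, however, our upper bounds are weaker (Section~\ref{sec:lossless}), and the
capacity remains open.

The sets of permutations reachable by several TDRL operations, or by their bounded and
mirror variants, were described in \cite{baril, bouvel, chaudhuri}.
We are not aware of bounds on TDRL codes other than those in \cite{kbc}.
For permutation codes correcting only deletions see, e.g., \cite{farnoud, wang}, and for
channels that cut a word into contiguous pieces see \cite{barlev}.
Our proofs draw on work on common subsequences of permutations \cite{bbh, bh, bukh},
synchronization strings \cite{cheng, hs}, and Ramsey numbers of odd cycles \cite{axenovich};
the borrowed ideas are identified where they are used.

\subsection*{Notation and Terminology}

We write $[n] \defeq \{1, \ldots, n\}$ and $x^+ \defeq \max\{x, 0\}$.
Logarithms are binary, and the constants implicit in $O(\cdot)$ are absolute.
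As in \cite{kbc}, $\Pi(n)$ is the set of permutations of $[n]$, viewed as sequences
$\pi = (\pi_1, \ldots, \pi_n)$.
A set of symbols is \emph{concordant} for $(\pi, \sigma)$ if the two sequences list it in
the same order, and \emph{discordant} if they list it in exactly opposite orders.
The length of a longest common subsequence is denoted by $\LCS(\pi, \sigma)$.
Parts of a partition may be empty.

We use the following standard fact: if no discordant subset of $X$ has more than $d$
elements, then $X$ can be partitioned into $d$ concordant sets.
To see this, classify each $x \in X$ by the size of the largest discordant subset of $X$
whose last element in $\pi$ is $x$.

\section{TDRL Permutations}

A TDRL operation splits a sequence into two subsequences and writes one after the other.
A \emph{deletion} removes a symbol, which corresponds to losing both copies of a gene.
Two sequences are \emph{$(t,s)$-confusable} if some sequence can be obtained from each of
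them by at most $t$ TDRL operations and at most $s$ deletions, applied in any order.
A set $\bs{C} \subseteq \Pi(n)$ is a \emph{$(t,s)$-code} if no two distinct members of it
are $(t,s)$-confusable.
Its \emph{redundancy} is $\log(n!/|\bs{C}|)$ and its \emph{rate} is $\log|\bs{C}| / \log n!$.
Let $A(n;t,s)$ be the largest size of a $(t,s)$-code.
Throughout the paper,
\[
  a \defeq 2^t .
\]

\begin{example}
Let $\pi = (1,2,3,4,5,6)$ and $\sigma = (6,3,1,4,2,5)$.
The set $\{1,3,6\}$ is discordant, while $\{3,4,5\}$ and $\{1,2\}$ are concordant.
After deleting the symbol $6$, one operation turns either sequence into $(3,4,5,1,2)$.
Hence $\pi$ and $\sigma$ are $(1,1)$-confusable.
\myqed
\end{example}

The effect of $t$ operations is that of a radix sort \cite{chaudhuri}: each symbol receives
an arbitrary $t$-bit label, and the $a$ label classes are written one after another, each in
its original order.
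Deletions can always be postponed to the end.

\begin{lemma}
\label{lem:conf}
Let $\pi, \sigma \in \Pi(n)$.
\begin{enumerate}
\item[(i)] If one can remove at most $s$ symbols so that no discordant set of size greater
than $a$ remains, then $\pi$ and $\sigma$ are $(t,s)$-confusable.
\item[(ii)] If $\pi$ and $\sigma$ are $(t,s)$-confusable, then all but at most $s$ symbols
can be partitioned into $2a-1$ concordant sets.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (i), partition the remaining symbols into $a$ concordant sets and use these as the label
classes in both sequences.
For (ii), a common output is a concatenation of $a$ subsequences of $\pi$, and also of $a$
subsequences of $\sigma$.
Cut it at the breakpoints of both concatenations.
\end{IEEEproof}
\vspace{1mm}

An operation is one of at most $2^n$ permutations of the coordinates, so a sequence is
$(t,0)$-confusable with at most $4^{tn}$ sequences.
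On the other hand, if the positions are cut into segments of length at most $a$, then two
sequences with the same set of symbols in every segment are $(t,0)$-confusable.
This gives bounds of Gilbert--Varshamov and sphere-packing type,
\begin{equation}
\label{eq:classical}
\begin{aligned}
  \log A(n;t,0) &\geq n(\log n - 2t) - O(n), \\
  \log A(n;t,0) &\leq n(\log n - t)^+ + O(n).
\end{aligned}
\end{equation}
Our main result is the following.

\begin{theorem}
\label{thm:main}
As $n \to \infty$, uniformly in $t \geq 0$ and $n/\log^3 n \leq s \leq n$,
\[
  \log A(n;t,s) = (n-s)\Big(\log n - \frac{3t}{2}\Big)^{\!+} + O(n\log\log n).
\]
In particular, if $s \geq n/\log^3 n$, $s/n \to \delta$ and $t/\log n \to \tau$, then the
optimal rate converges to $(1-\delta)(1 - 3\tau/2)^+$.
\end{theorem}

The proof occupies the next three subsections.

\subsection{The Upper Bound}

Three permutations cannot order a pair of symbols in pairwise different ways.
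Beame and Huynh-Ngoc \cite{bh} deduced from this that, among any three permutations of $k$
symbols, some two have a common subsequence of length $k^{1/3}$.
We apply the same observation repeatedly, to show that very little information can be stored
inside segments of length about $a^{3/2}$.

\begin{theorem}
\label{thm:upper}
Let $t \geq 1$, $1 \leq s \leq n$ and $k \defeq \lfloor 2^{3(t-1)/2} \rfloor$. Then
\[
  A(n;t,s) \leq \Big\lceil \frac{n}{k} \Big\rceil^n \Big( \frac{2en}{s} \Big)^n .
\]
\end{theorem}
\begin{IEEEproof}
Put $h \defeq a/2$ and $z \defeq s/n$, and note that $(k/h)^2 \leq h$.
Let $\bs{C}$ be a $(t,s)$-code, and cut the positions into $\lceil n/k \rceil$ segments of
length at most $k$.
There is a subcode $\bs{C}_0$ with $|\bs{C}_0| \geq |\bs{C}| \lceil n/k \rceil^{-n}$ whose
members all have the same set of symbols in each segment.
Call these sets \emph{blocks}.
A set that is discordant for two members of $\bs{C}_0$ lies within one block.

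We construct nonempty subcodes $\bs{C}_0 \supset \bs{C}_1 \supset \cdots$, sequences
$\pi^{(1)}, \pi^{(2)}, \ldots$, and disjoint nonempty sets $D_1, D_2, \ldots \subseteq [n]$
such that
\begin{enumerate}
\item[(a)] for every $\sigma \in \bs{C}_j$, the set $D_j$ can be partitioned into sets of
size $h$ that are discordant for $(\pi^{(j)}, \sigma)$;
\item[(b)] $|\bs{C}_j| \geq |\bs{C}_{j-1}| \, (z/2e)^{|D_j|}$.
\end{enumerate}
The partition in (a) may depend on $\sigma$.

Suppose that $j \geq 0$ steps have been completed.
We claim that if $R$ is discordant for two members $\sigma, \sigma'$ of $\bs{C}_j$, then
\begin{equation}
\label{eq:old}
  |R \cap (D_1 \cup \cdots \cup D_j)| \leq h .
\end{equation}
Let $B$ be the block containing $R$, and let $i \leq j$.
Property (a) gives two partitions of $D_i \cap B$ into $|D_i \cap B|/h$ parts, one for
$\sigma$ and one for $\sigma'$.
On the intersection of a part of the first with a part of the second, both $\sigma$ and
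$\sigma'$ are opposite to $\pi^{(i)}$, so they agree with each other.
Such an intersection contains at most one element of $R$.
The left-hand side of \eqref{eq:old} is therefore at most
$\sum_i (|D_i \cap B|/h)^2 \leq (k/h)^2 \leq h$.

If $|\bs{C}_j| \geq 2$, choose any $\pi = \pi^{(j+1)} \in \bs{C}_j$.
For each $\sigma \in \bs{C}_j \setminus \{\pi\}$, take a maximal family of disjoint
$h$-subsets of $[n] \setminus (D_1 \cup \cdots \cup D_j)$ that are discordant for
$(\pi, \sigma)$, and let $D(\sigma)$ be its union.
A discordant set avoiding $D(\sigma)$ has at most $h$ elements in $D_1 \cup \cdots \cup D_j$
by \eqref{eq:old}, and fewer than $h$ other elements by maximality.
Since $\pi$ and $\sigma$ are not confusable, Lemma~\ref{lem:conf}(i) implies that
$|D(\sigma)| > s$.

Now $\sum_{D \subseteq [n]} z^{|D|} e^{-s} = (1+z)^n e^{-s} \leq 1$.
Hence some set $D$ equals $D(\sigma)$ for at least a fraction $z^{|D|} e^{-s}$ of the
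sequences $\sigma \in \bs{C}_j \setminus \{\pi\}$.
Let $D_{j+1} \defeq D$, and let $\bs{C}_{j+1}$ consist of these sequences.
Property (a) holds by construction, and (b) follows from $|D| > s$ and
$|\bs{C}_j| - 1 \geq |\bs{C}_j|/2$.

The process ends with a subcode of size one.
As the sets $D_j$ are disjoint, (b) gives $1 \geq |\bs{C}_0| (z/2e)^n$.
\end{IEEEproof}

\subsection{The Synchronization Problem}

The receiver obtains $a$ subsequences of the stored sequence and has to find out where their
symbols came from.
We follow the indexing approach of Haeupler and Shahrasbi \cite{hs} and mark the positions
with the letters of a word that can hardly be aligned with itself.
An alphabet of size $m$ will cost $\log m$ bits per symbol, and misalignments must have
density $\gamma$ somewhat below $1/a$.
The synchronization strings of \cite{cheng} use $O(\gamma^{-2})$ letters, which would only
reproduce the lower bound in \eqref{eq:classical}.
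We need about $\gamma^{-3/2}$ letters, the order of the lower bounds in \cite{bukh, cheng}.
This subsection constructs such words.

A \emph{chain} is a set of pairs of integers that can be listed so that both coordinates are
nondecreasing.
A chain in $[N]^2$ has at most $2N-1$ elements.
A \emph{self-matching} of a word $w$ is a chain of pairs $(i,j)$ with $i \neq j$ and
$w_i = w_j$.
Let $M(w)$ be the largest size of a self-matching of $w$, and define
\[
  \eta(m) \defeq \sup_{N \geq 1} \ \min_{w \in [m]^N} \frac{M(w)}{N} .
\]
The function $\eta$ is nonincreasing and at most $2$.
We begin with a crude estimate.

\begin{lemma}
\label{lem:crude}
$\eta(m) \leq 12\, m^{-1/6}$.
\end{lemma}
\begin{IEEEproof}
Let $w \in [m]^N$ be uniformly random, and let $\ell$ be the least integer greater than
$12 N m^{-1/6}$.
We may assume that $\ell \leq 2N$.
There are at most $\binom{N+\ell}{\ell}^2 \leq (3eN/\ell)^{2\ell}$ chains of size $\ell$.
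Regard a chain with no pair $(i,i)$ as a multigraph on $[N]$.
A component with $v \geq 2$ vertices has at most $2v - 1 \leq 3(v-1)$ edges, and $w$ is
constant on it with probability $m^{-(v-1)}$.
The chain is thus a self-matching with probability at most $m^{-\ell/3}$.
It follows that $\Pr\{M(w) \geq \ell\} \leq (e^2/16)^\ell < 1/2$.
\end{IEEEproof}
\vspace{1mm}

Let $p$ be a prime, identify $\F_p$ with $\{0, \ldots, p-1\}$, and let $\mathcal{Q}_p$ be the
set of the $p^3$ polynomials of degree at most two over $\F_p$.
For $i, \alpha \in \F_p$, the \emph{plane} $H(i,\alpha)$ consists of the $p^2$ polynomials
\[
  f(X) = \alpha + v(X-i) + y(X-i)^2, \qquad v, y \in \F_p .
\]
A \emph{listing} of $H(i,\alpha)$ is an ordering of it in which $v = f'(i)$ is nondecreasing.
The next lemma is the mechanism behind the constructions of Beame, Blais and Huynh-Ngoc
\cite{bbh} and of Bukh and Zhou \cite{bukh}.

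\begin{lemma}
\label{lem:planes}
Listings of two different planes have no common subsequence of length greater than two.
\end{lemma}
\begin{IEEEproof}
Let the planes be $H(i,\alpha)$ and $H(j,\beta)$.
They are disjoint if $i = j$, so let $i \neq j$.
A common element satisfies $\beta = \alpha + v(j-i) + y(j-i)^2$.
Hence it is determined by $f'(i)$, and
\[
  f'(i) + f'(j) = 2(\beta-\alpha)/(j-i) \quad \text{in } \F_p .
\]
Along a common subsequence, $f'(i)$ strictly increases and $f'(j)$ does not decrease.
Their sum as integers therefore strictly increases.
This sum lies in $[0, 2p-2]$ and is fixed modulo $p$, so it takes at most two values.
\end{IEEEproof}
\vspace{1mm}

In a long word every plane has to be used many times.
We will make its occurrences differ in the order of the $y$-values.

\begin{lemma}
\label{lem:arrays}
There is a constant $c \geq 1$ such that, for every prime $p$, there are orderings
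$\theta_{g,v}$ of $\F_p$, indexed by $g \in [p^{12}]$ and $v \in \F_p$, with
\[
  \sum_{v \in \F_p} \LCS(\theta_{g,v}, \theta_{g',v}) \leq c\, p^{4/3}
  \qquad \text{whenever } g \neq g' .
\]
\end{lemma}
\begin{IEEEproof}
The sum never exceeds $p^2$, so we may assume that $p$ is large.
Choose a prime $r$ with $p^{1/3} \leq r \leq 2p^{1/3}$.
Assign to the indices $g$ distinct polynomials $\varphi_g$ over $\F_r$ of degree less than
$36$; this is possible because $r^{36} \geq p^{12}$.
Assign to them also orderings $\omega_g$ of $\F_r$ such that
$\LCS(\omega_g, \omega_{g'}) \leq 6\sqrt{r}$ for $g \neq g'$.
Independent uniform orderings have this property with probability at least $1/2$.
Indeed, there are at most $r^{72}$ pairs, and a given pair has a common subsequence of length
$\ell = \lceil 6\sqrt{r} \rceil$ with probability at most
$\binom{r}{\ell}/\ell! \leq (e^2 r/\ell^2)^\ell \leq 4^{-\ell}$.

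For $j \in \F_r$, let $\psi_{j,g}$ be the following ordering of $\mathcal{Q}_r$.
Concatenate listings of the planes $H(j,\alpha)$, taking $\alpha$ in the order $\omega_g$,
and within each listing break ties by taking $y$ in the order $\omega_g$.
Consider a common subsequence of $\psi_{j,g}$ and $\psi_{j',g'}$, where $g \neq g'$.
If $j \neq j'$, it passes through fewer than $2r$ pairs of planes, so its length is at most
$4r$ by Lemma~\ref{lem:planes}.
If $j = j'$, it uses at most $6\sqrt{r}$ values of $\alpha$, and at most $6\sqrt{r}$ values
of $y$ for each pair $(\alpha, v)$.
Its length is then at most $36r^2$.

Identify $\F_p$ with a fixed $p$-subset of $\mathcal{Q}_r$, and let $\theta_{g,v}$ be the
restriction to this subset of $\psi_{j,g}$, where $j = \varphi_g(v \bmod r)$.
For $g \neq g'$, the equality $\varphi_g(v \bmod r) = \varphi_{g'}(v \bmod r)$ holds for at
most $35\lceil p/r \rceil \leq 70p/r$ values of $v$.
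The sum is therefore at most $4rp + (70p/r) \cdot 36r^2 = O(p^{4/3})$.
\end{IEEEproof}

\begin{lemma}
\label{lem:word}
For every $0 < \gamma \leq 1/4$ there is an integer $m$ with
\[
  \log m = \tfrac32 \log(1/\gamma) + O(\log\log(1/\gamma))
\]
such that, for every $N$, some $w \in [m]^N$ has $M(w) \leq \gamma N$.
Such a word can be found in expected time polynomial in $N$.
\end{lemma}
\begin{IEEEproof}
We first bound $\eta(p^3)$ for a prime $p$.
If $N \leq p^3$, a word with distinct letters has $M(w) = 0$.
Otherwise, let $L \defeq \lceil N/p^2 \rceil \leq 2N/p^2$.
Take a word $u$ of length $L$ over $\F_p^2$ with $M(u) \leq \eta(p^2) L$.
By Lemma~\ref{lem:crude}, take also a word $g$ of length $L$ over $[p^{12}]$ with
$M(g) \leq 12L/p^2$.
Let $w$ be the word over $\mathcal{Q}_p$ consisting of $L$ segments, the $b$'th of which is
the listing of $H(u_b)$ that orders the $y$-values belonging to each $v$ by $\theta_{g_b,v}$.

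The pairs of segments $(b,b')$ met by a self-matching of $w$ form a chain.
No letter repeats within a segment, so $b \neq b'$, and the part of the self-matching in
$(b,b')$ is a common subsequence of the two segments.
There are three cases.
\begin{itemize}
\item If $u_b \neq u_{b'}$, this part has size at most $2$.
There are fewer than $2L$ such pairs.
\item If $u_b = u_{b'}$ and $g_b \neq g_{b'}$, it has size at most $c\,p^{4/3}$.
There are at most $M(u)$ such pairs.
\item If $u_b = u_{b'}$ and $g_b = g_{b'}$, it has size at most $p^2$.
There are at most $M(g)$ such pairs.
\end{itemize}
Thus $M(w) \leq L\big(16 + c\,p^{4/3}\eta(p^2)\big)$.
Truncating $w$ to length $N$ and writing $\kappa(m) \defeq m^{2/3}\eta(m)$, we obtain
$\kappa(p^3) \leq 32 + 2c\,\kappa(p^2)$.

For any $m \geq 8$, choose a prime $p$ with $m^{1/3}/2 \leq p \leq m^{1/3}$. Then
\[
  \kappa(m) \leq 4\kappa(p^3) \leq 128 + 8c\,\kappa(p^2), \qquad p^2 \leq m^{2/3} .
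\]
After $O(\log\log m)$ applications of this inequality the argument falls below $8$, where
$\kappa \leq 8$.
Hence $\eta(m) \leq m^{-2/3}(\log m)^{O(1)}$.
It now suffices to take $m = \lceil \gamma^{-3/2}\log^{c'}(1/\gamma) \rceil$ with a large
constant $c'$.

The construction makes one recursive call, and only when $p^3 < N$.
Its random choices succeed with probability at least $1/2$, and they can be verified in
polynomial time because $M$ and $\LCS$ are computable by dynamic programming.
\end{IEEEproof}

\subsection{Counting Codewords}

Given a word $w$ of length $n$, regard $w_x$ as the \emph{letter of the symbol} $x$, and let
\[
  \bs{G}(w) \defeq \{ \pi \in \Pi(n) : w_{\pi_i} = w_i \text{ for all } i \}
\]
be the set of sequences whose letters spell $w$.
We show that a member of $\bs{G}(w)$ is confusable with few other members.

\begin{theorem}
\label{thm:lower}
For all $t \geq 0$ and $0 \leq s \leq n$,
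\[
  \log A(n;t,s) \geq (n-s)\Big(\log n - \frac{3t}{2}\Big) - O\big(n\log(t+2)\big).
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:word} with $N = n$ and $\gamma = 1/(2a(t+2))$, so that
$\log m = 3t/2 + O(\log(t+2))$.
If $m > n$, the claim follows from $A(n;t,s) \geq 1$.
Otherwise, let $q \defeq \lceil n/m \rceil \leq 2n/m$.
By splitting letters we can arrange that each occurs at most $q$ times in $w$.
This requires at most $m + n/q \leq 2m$ letters and does not increase $M(w)$.
The sequences in $\Pi(n)$ spell at most $(2m)^n$ different words, each equally often, so
$|\bs{G}(w)| \geq n!/(2m)^n$.

Fix $\pi \in \bs{G}(w)$, and let $\sigma \in \bs{G}(w)$ be $(t,s)$-confusable with $\pi$.
By Lemma~\ref{lem:conf}(ii), the symbols outside some set $S$, $|S| \leq s$, split into $2a$
concordant sets.
Let $B$ be the set of symbols outside $S$ that have different positions in $\pi$ and $\sigma$.
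Within one concordant set, the pairs of positions of these symbols form a self-matching of $w$.
Therefore
\[
  |B| \leq 2a\gamma n = n/(t+2).
\]

The sequence $\sigma$ is determined by the following data:
\begin{itemize}
\item the sets $S$ and $B$, with at most $3^n$ possibilities;
\item the positions in $\sigma$ of the symbols of $S$, with at most $q^s$ possibilities;
\item the order in which $\sigma$ lists $B$.
\end{itemize}
That order interleaves $2a$ subsequences of $\pi$.
It is specified by naming the subsequence to which each symbol of $B$ belongs, and the
subsequence from which each successive term is taken.
This leaves at most $(2a)^{2|B|} \leq 4^n$ possibilities.

A greedy choice of codewords from $\bs{G}(w)$ now gives
\[
  A(n;t,s) \geq \frac{n!}{(2m)^n\, 12^n q^s} \geq \Big(\frac{n}{m}\Big)^{n-s} 2^{-O(n)} ,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
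The lower bound follows from Theorem~\ref{thm:lower} if $t \leq \frac23\log n$, and is
trivial otherwise.
The upper bound for $t = 0$ is $A(n;0,s) \leq (n-s)!$.
For $t \geq 1$, put $s' \defeq \lceil n/\log^3 n \rceil \leq s$ and $n' \defeq n - s + s'$.
Deleting the symbols greater than $n'$ maps a $(t,s)$-code injectively onto a $(t,s')$-code
in $\Pi(n')$.
Theorem~\ref{thm:upper} then yields
\[
  \log A(n;t,s) \leq n'\Big(\log n - \frac{3t}{2}\Big)^{\!+} + O(n\log\log n).
\]
Since $s'\log n = O(n)$, we may replace $n'$ by $n-s$.
\end{IEEEproof}

\subsection{The Decoding Problem}

When there are few deletions, the greedy step can be replaced by Reed--Solomon (RS) codes.

\begin{theorem}
\label{thm:efficient}
Let $n$ be large, $t \leq \log n$ and $0 \leq s \leq n/\log^3 n$.
There is a $(t,s)$-code of redundancy at most $\frac32 tn + O(n\log\log n)$ that can be
constructed in expected polynomial time, and then encoded and decoded in deterministic
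polynomial time.
\end{theorem}
\begin{IEEEproof}
Take $w \in [m]^n$ from Lemma~\ref{lem:word} with $\gamma = 1/(2a\log^3 n)$, so that
$\log m = 3t/2 + O(\log\log n)$.
If $m > n/2$, a code with one codeword suffices, so let $m \leq n/2$.
Choose a prime $p \in (n, 2n]$, and put $E \defeq \lceil 2n/\log^3 n \rceil$ and
$J \defeq 4E\lceil \log p \rceil = O(n/\log^2 n)$.
Reserve $J$ disjoint pairs of symbols, the two symbols of each pair having the same letter.
This is possible because $J \leq (n-m)/2$.

A message is a sequence $\pi \in \bs{G}(w)$ with $\pi_x = x$ for all reserved $x$.
In other words, it is a list of arbitrary permutations, one for each letter, so messages are
easily indexed by integers.
There are at least $(n-2J)!/m^n$ of them, which gives the stated redundancy.

To encode $\pi$, form the vector in $\F_p^n$ whose $x$'th entry is the position of $x$ in
$\pi$.
Compute its syndrome, of length $2E$, with respect to an RS code of length $n$ and distance
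$2E+1$.
Encode the syndrome by an RS code of length $4E$ and dimension $2E$, and write the result as
$J$ bits.
Swap the $j$'th reserved pair in $\pi$ if and only if the $j$'th bit is $1$.
The resulting codeword lies in $\bs{G}(w)$.

The letters of the received sequence form a concatenation of $a$ subsequences of $w$.
The decoder matches them greedily to positions of $w$, from left to right, and returns to the
start of $w$ whenever the next letter cannot be matched.
By induction, the first $i$ passes cover at least the first $i$ of these subsequences, so at
most $a$ passes are made.
Every received symbol thus obtains an estimated position.

The true and the greedy breakpoints together cut the received sequence into fewer than $2a$
parts.
In each part both the true and the estimated positions increase, so the wrong estimates give
a self-matching of $w$.
If deleted symbols are assigned arbitrary estimates, at most $2a\gamma n + s \leq E$
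estimates are wrong.

The decoder reads the $j$'th bit from the estimate for the smaller symbol of the $j$'th pair.
At most $E$ of the $4E$ field elements are corrupted, so RS decoding recovers the syndrome.
The decoder then resets the estimate of each reserved symbol $x$ to $x$.
The vector of estimates now differs from the position vector of $\pi$ in at most $E$ entries,
and syndrome decoding recovers $\pi$.
\end{IEEEproof}

\subsection{Codes Without Deletions}
\label{sec:lossless}

Theorem~\ref{thm:lower} shows that $(t,0)$-codes with redundancy at most $(3/2 + o(1))tn$
exist whenever $t \to \infty$.
Theorem~\ref{thm:upper} does not apply to them, because two codewords may be told apart by a
single discordant set.
We do not know whether $3/2$ is optimal for $s = 0$.
We can, however, improve the upper bound in \eqref{eq:classical} when $t$ is large.
The proof adapts the weighting argument of Axenovich et al.\ \cite{axenovich}, with random
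radii as in \cite{linial}.

\begin{theorem}
\label{thm:lossless}
Let $K \defeq n/2^t \geq 1$, and let $\ell \geq 1$ be an integer with
$(128K^2\ell)^{2\ell+2} \leq n$. Then
\[
  A(n;t,0) \leq 2^n (8K\ell)^{n/\ell} .
\]
\end{theorem}
\begin{IEEEproof}
Put $\lambda \defeq (8K\ell)^{1/\ell}$ and $h \defeq a/2 = n/(2K)$, and note that
$\ln\lambda \geq 2/\ell$.
Let $Q$ be the power of two in $[64K^2\ell, 128K^2\ell)$.
Then $n \geq Q^{2\ell+2}$ and $h \geq Q^{2\ell+1}$, so $h_i \defeq h/Q^i$ is an integer
greater than one for $0 \leq i \leq \ell+1$.

Starting from a $(t,0)$-code $\bs{C}$, we discard codewords in rounds until one remains.
In each remaining codeword $\sigma$, every symbol is either \emph{active} or \emph{retired};
initially all are active.
The \emph{weight} of $\sigma$ is $(2\lambda)^j$, where $j$ is the number of symbols retired
in $\sigma$.

\emph{One round.}
Discard a codeword $\pi$ of least weight.
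For every other remaining $\sigma$, and for $i = 0, \ldots, \ell+1$ in turn, select a maximal
family of disjoint $h_i$-sets, each concordant or discordant for $(\pi,\sigma)$, among the
active symbols of $\sigma$ not yet selected in this round.
These sets are the \emph{pieces of level $i$} of $\sigma$.
The \emph{type} of a piece records whether it is concordant or discordant.

Next choose, for every symbol $x$, a uniformly random type $\epsilon_x$ and a radius
$r_x \in \{0, \ldots, \ell\}$ with $\Pr\{r_x \geq i\} = \lambda^{-i}$ for $i \leq \ell$.
All these choices are independent.
If $x$ lies in a piece of $\sigma$ of level $i$, apply the following rule:
\begin{itemize}
\item if $i \leq r_x$ and the piece has type $\epsilon_x$, retire $x$ in $\sigma$;
\item if $i \leq r_x$ and the piece has the other type, or if $i = r_x + 1$, discard $\sigma$;
\item if $i \geq r_x + 2$, do nothing.
\end{itemize}
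Counting a discarded codeword as having weight zero, $x$ multiplies the weight of $\sigma$ by
a factor whose expectation is $\lambda\Pr\{r_x \geq i\} + \Pr\{r_x \leq i-2\}$.
This equals $\lambda$ for $i = 0$, equals $1$ for $1 \leq i \leq \ell$, and equals
$1 - \lambda^{-\ell}$ for $i = \ell+1$.

\emph{Claim.}
After at most $8K\ell$ rounds, a set $R$ that is discordant for two remaining codewords
contains at most $h$ symbols retired in either of them.

Charge each such symbol to the first round in which it was retired in one of the two
codewords, and to a codeword in which it was then retired.
Fix a round, with first discarded codeword $\pi$, and consider a symbol $x \in R$ charged to
this round and to $\sigma$; let $\sigma'$ be the other codeword.
Then $x$ lies in a piece $P$ of $\sigma$ of type $\epsilon_x$ and level $i \leq r_x$, and it
was active in $\sigma'$ when the round began.

Suppose first that $x$ lies in no piece of $\sigma'$ of level at most $i+1$.
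The set $R \cap P$ is concordant or discordant for $(\pi,\sigma')$.
By maximality, it contains fewer than $h_{i+1} = |P|/Q$ such symbols.
Summing over $P$ gives at most $n/Q$ of them.

Otherwise, $x$ lies in a piece $P'$ of $\sigma'$ of level at most $r_x + 1$.
Since $\sigma'$ was not discarded, $P'$ has level at most $r_x$ and type $\epsilon_x$.
Thus $P \cap P'$ is concordant for $(\sigma,\sigma')$ and contains at most one element of $R$.
There are at most $(n/h_\ell)^2 = 4K^2Q^{2\ell}$ pairs of pieces of levels at most $\ell$.

Summing over the rounds and the two codewords, the number of charged symbols is at most
\[
  16K\ell\Big(\frac{n}{Q} + 4K^2Q^{2\ell}\Big)
  \leq \frac{n}{4K} + KQ^{2\ell+1} \leq \frac{n}{2K} = h ,
\]
which proves the claim.

\emph{Growth of the weight.}
We show by induction that the random choices can be fixed so that every round multiplies the
total weight by at least $\lambda^{h/2}$.
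Suppose that $T$ such rounds have been made.
No weight exceeds $(2\lambda)^n \leq \lambda^{2\ell n}$, so $hT/2 \leq 2\ell n$, that is,
$T \leq 8K\ell$.
In the next round, each pair $(\pi,\sigma)$ has a discordant set of size greater than $2h$,
by Lemma~\ref{lem:conf}(i).
By the claim, at least $h$ of its symbols are active in $\sigma$, so $\sigma$ has a piece of
level $0$.
The expected factor by which the weight of $\sigma$ changes is therefore at least
\[
  \lambda^h (1-\lambda^{-\ell})^n \geq \lambda^h e^{-h/(2\ell)} \geq \lambda^{3h/4} .
\]
Discarding $\pi$ costs a factor of at most $2 \leq \lambda^{h/4}$, which completes the
induction.

The last remaining codeword thus has weight at least $|\bs{C}|$, and so
$|\bs{C}| \leq (2\lambda)^n$.
\end{IEEEproof}
\vspace{1mm}

If $t/\log n \to \tau$ and $0 < 1-\tau < 1/(4\ell+4)$, the rate of a $(t,0)$-code is
consequently at most $(1-\tau)/\ell + o(1)$.
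Taking $\ell = 2$ shows that the sphere-packing rate $1-\tau$ is not achievable for
$11/12 < \tau < 1$.
Near $t = \log n$ the bound is asymptotically exact: one bit per symbol survives.

\begin{corollary}
If $\log n - t \to \infty$ and $\log n - t = o(\sqrt{\log n})$, then
$\log A(n;t,0) = (1 + o(1))\,n$.
\end{corollary}
\begin{IEEEproof}
For the upper bound take $\ell = \lfloor\sqrt{\log n}\rfloor$ in Theorem~\ref{thm:lossless}.
For the lower bound note that $a = o(n)$, so there is a family of $2^{n-o(n)}$ subsets of
$[n]$ whose pairwise symmetric differences have size at least $4a$.
Encode a member $X$ by listing $X$ in increasing order and then its complement in decreasing
order.
For distinct members $X$ and $Y$, both $X \setminus Y$ and $Y \setminus X$ are discordant,
and one of them has at least $2a$ elements.
By Lemma~\ref{lem:conf}(ii), the two sequences are not confusable.
\end{IEEEproof}

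\subsection{Bounded TDRL Permutations}

The sphere-packing bound of \cite{kbc} was stated for an operation acting on $k$ consecutive
symbols, a model introduced in \cite{bouvel}.
Let $A_k(n;t)$ be the largest size of a code in $\Pi(n)$ correcting $t$ such operations and
no deletions.
For many short operations the coefficient changes from $3/2$ to $2$, because two sequences
can be rearranged in different places.

\begin{theorem}
Let $2 \leq k \leq n$ and $b \defeq \lfloor t/\lceil\log k\rceil \rfloor$, and assume that
$2bk \leq n$. Then
\[
  2b\log k! \leq \log\frac{n!}{A_k(n;t)} \leq 2t(k + \log n).
\]
In particular, if $k/\log n \to \infty$, $t/\log k \to \infty$ and $2tk \leq n\log k$, then
the optimal redundancy is $(2 + o(1))\,tk$.
\end{theorem}
\begin{IEEEproof}
There are at most $n2^k$ operations of width $k$, so a sequence is confusable with at most
$(n2^k)^{2t}$ sequences.
A greedy choice gives the second inequality.

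For the first, fix $2b$ disjoint segments of length $k$.
Partition $\Pi(n)$ into classes of $(k!)^{2b}$ sequences that differ only in the order within
these segments.
Any order of a segment can be produced by $\lceil\log k\rceil$ operations, by giving its
symbols distinct labels.
For $\pi$ and $\sigma$ in one class, rearrange the first $b$ segments of $\pi$ to agree with
$\sigma$, and the last $b$ segments of $\sigma$ to agree with $\pi$.
The results coincide, so a code has at most one member in each class.
\end{IEEEproof}

\section{Mirror-TDRL Permutations}

A mirror TDRL (MTDRL) operation writes the second of its two subsequences backwards
\cite{baril, kbc}.
Let $A_\textsc{m}(n;t)$ be the largest size of a code correcting $t$ such operations and no
deletions.
One MTDRL operation has $2^{n-1}$ outcomes, compared with $2^n - n$ for a TDRL operation
\cite{kbc}, so counting alone suggests that the two models behave alike.
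They do not.
TDRL codes have positive rate at $t = \tau\log n$ for every $\tau < 2/3$, whereas MTDRL codes
cease to exist at $\frac12\log n + O(1)$ operations.

\begin{theorem}
For all $t$, $A_\textsc{m}(n;t) \geq n!/4^{tn}$, which is at least $(4/e)^n$ when
$t \leq \frac12\log n - 1$.
If $t \geq \frac12\log n + 2$, then $A_\textsc{m}(n;t) = 1$.
\end{theorem}
\begin{IEEEproof}
The first assertion follows from the greedy argument used for \eqref{eq:classical}.

For the second, we use the following description of $t$ MTDRL operations (cf.\ \cite{baril}).
For any partition of the symbols into classes $X_1, \ldots, X_a$, they can write the classes
in this order, the odd-numbered ones in their original order and the even-numbered ones
reversed.
This follows by induction: first produce the $a/2$ classes $X_i \cup X_{a+1-i}$,
$1 \leq i \leq a/2$, and then apply the operation whose first subsequence consists of
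$X_1 \cup \cdots \cup X_{a/2}$.

Now let $\pi, \sigma \in \Pi(n)$ be arbitrary, and argue as in the Erd\H{o}s--Szekeres theorem.
Remove discordant sets of size greater than $\sqrt{n}$ for as long as possible.
This happens at most $\sqrt{n}$ times, and the remaining symbols split into at most $\sqrt{n}$
concordant sets.
We obtain a partition of $[n]$ into sets $Y_1, \ldots, Y_d$ with $d \leq 2\sqrt{n} \leq a/2$.
In $\pi$, assign $Y_j$ to class $2j-1$.
In $\sigma$, assign it to class $2j-1$ if it is concordant, and to class $2j$ otherwise.
The two outputs are equal, so any two sequences are confusable.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{axenovich}
M.~Axenovich, W.~Cames van Batenburg, O.~Janzer, L.~Michel, and M.~Rundstr\"om,
``An improved upper bound for the multicolour Ramsey number of odd cycles,''
\emph{J. Combin. Theory Ser. B}, vol.~179, pp.~293--298, 2026.

\bibitem{baril}
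J.-L.~Baril and R.~Vernay,
``Whole mirror duplication-random loss model and pattern avoiding permutations,''
\emph{Inform. Process. Lett.}, vol.~110, 2010.

\bibitem{barlev}
D.~Bar-Lev, S.~Marcovich, E.~Yaakobi, and Y.~Yehezkeally,
``Adversarial torn-paper codes,'' arXiv:2201.11150, 2022.

\bibitem{bayer}
D.~Bayer and P.~Diaconis,
``Trailing the dovetail shuffle to its lair,''
\emph{Ann. Appl. Probab.}, vol.~2, pp.~294--313, 1992.

\bibitem{bbh}
P.~Beame, E.~Blais, and D.-T.~Huynh-Ngoc,
``Longest common subsequences in sets of permutations,'' arXiv:0904.1615, 2009.

\bibitem{bh}
P.~Beame and D.-T.~Huynh-Ngoc,
``On the value of multiple read/write streams for approximating frequency moments,''
in \emph{Proc. 49th IEEE FOCS}, 2008, pp.~499--508.

\bibitem{bouvel}
M.~Bouvel and D.~Rossin,
``A variant of the tandem duplication--random loss model of genome rearrangement,''
\emph{Theoret. Comput. Sci.}, vol.~410, 2009.

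\bibitem{bukh}
B.~Bukh and L.~Zhou,
``Twins in words and long common subsequences in permutations,''
\emph{Israel J. Math.}, vol.~213, pp.~183--209, 2016.

\bibitem{chaudhuri}
K.~Chaudhuri, K.~Chen, R.~Mihaescu, and S.~Rao,
``On the tandem duplication-random loss model of genome rearrangement,''
in \emph{Proc. 17th ACM-SIAM SODA}, 2006.

\bibitem{cheng}
K.~Cheng, B.~Haeupler, X.~Li, A.~Shahrasbi, and K.~Wu,
``Synchronization strings: Efficient and fast deterministic constructions over small
alphabets,'' arXiv:1803.03530, 2018.

\bibitem{farnoud}
F.~Farnoud, V.~Skachek, and O.~Milenkovic,
``Error-correction in flash memories via codes in the Ulam metric,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{hs}
B.~Haeupler and A.~Shahrasbi,
``Synchronization strings: Codes for insertions and deletions approaching the Singleton
bound,'' in \emph{Proc. 49th ACM STOC}, 2017.

\bibitem{kbc}
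M.~Kova\v{c}evi\'{c}, S.~Brdar, and V.~Crnojevi\'{c},
``Some enumeration problems in the duplication-loss model of genome rearrangement,''
arXiv:1902.00230, 2019.

\bibitem{linial}
N.~Linial and M.~Saks,
``Low diameter graph decompositions,''
\emph{Combinatorica}, vol.~13, pp.~441--454, 1993.

\bibitem{wang}
S.~Wang, T.~Nguyen, Y.~M.~Chee, and V.~K.~Vu,
``Permutation and multi-permutation codes correcting multiple deletions,''
arXiv:2406.16656, 2024.

\end{thebibliography}

\end{document}
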